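# Learning Tensor Networks with Loops in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor networks are widely used to model high dimensional data, distributions and quantum states. Networks on paths, trees and a single cycle can be learned with provable guarantees. For networks with many loops, such as grids, the known guarantees need superpolynomial time or extra structure such as decay of correlations. In this paper, we give a polynomial time algorithm for injective tensor networks on an arbitrary unknown graph of bounded degree. Here "injective" means that every node tensor, unfolded along its outgoing edge, has full column rank. The algorithm works from i.i.d. samples, from noisy entries, or from copies of a quantum state. For fixed degree, mode size and condition number, $O(\log N)$ samples determine the graph on $N$ nodes, and $\widetilde O(N^2/\varepsilon^2)$ samples give a network with the true bond dimensions and relative error $\varepsilon$, up to normalization. The network is never contracted, and neither decay of correlations nor a spectral gap is assumed. We also show that every network of fixed bond dimension on a periodic grid, even with binary modes, is properly learnable in polynomial time after an inverse polynomial random perturbation.

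## 1 Introduction

A tensor network (TN) stores a tensor of high order as a collection of small tensors placed on the nodes of a graph. Many models in machine learning have this form [16]. A hidden Markov model is a TN on a path, and a latent tree model is a TN on a tree. Networks on grids, known in physics as projected entangled pair states (PEPS), model images and two-dimensional quantum systems.

Mathematically, a TN on a simple graph $\mathtt G=(V,E)$ with $|V|=N$ represents the tensor
$$
\mathcal T(x_1,\dots,x_N)=\sum_{h}\ \prod_{v\in V}A_v(x_v,h_{\partial v}).\tag{1}
$$
Here $x_v\in[n_v]$, the sum is over one bond index $h_e\in[r_e]$ per edge, and $\partial v$ is the set of edges at $v$. The learning problem asks for the graph, the bond dimensions $r_e$ and the node tensors $A_v$. We consider three kinds of observations.

- **(S) Samples.** $\mathcal T$ is a probability distribution, and we receive i.i.d. samples from it.
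- **(E) Entries.** We may query entries, each with an adversarial error of at most $\nu$. All entries have modulus at most $\Lambda$, and we are given one index $x^0$ with $|\mathcal T(x^0)|\ge1$.
- **(Q) Copies.** We measure copies of the quantum state $\mathcal T/\|\mathcal T\|_2$, one mode at a time.

Without loops, the problem is well studied. There are algorithms from samples under full rank assumptions [18, 25] or after a random perturbation [6], from queries [5], and from copies [9, 14], including the case of an unknown tree [13]. A single cycle can be decomposed when the mode size is at least the square of the bond dimension [12, 26].

Much less is known for general graphs. One can rewrite the network as a tree [23], but for an $m\times m$ grid the bond dimension then becomes exponential in $m$. Loopy latent variable models have been learned on locally tree-like graphs with decay of correlations [1], or when each hidden variable has conditionally independent views [10]. Quantum states on lattices have been learned when a shallow unitary circuit prepares them [20]. An injective PEPS is the unique ground state of a local Hamiltonian [27], but the error bounds obtained from this depend on a spectral gap and do not provide node tensors. When a loopy graph is unknown, it is usually sought by heuristics [21]. The survey [3] discusses the quantum side of the problem.

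To our knowledge, it has been open whether injective networks of unbounded treewidth can be learned in polynomial time, even on a known grid. We prove the following.

1. Injective networks on any *unknown* graph of bounded degree are properly learnable in polynomial time in all three models (Theorem 4.5). This is a counterpart, for networks whose bonds are all hidden, of Bresler's theorem for fully observed Ising models [7].
2. On a known periodic grid, injectivity can be dropped. Every network of fixed bond dimension becomes properly learnable in polynomial time after a small random perturbation (Theorem 5.1).

Some assumption is needed, since noisy parity is a TN of bond dimension two on a path [25].

The proofs use several earlier ideas. Moving an operator from a bond to a mode, and comparing two regions that differ in one node, come from the uniqueness theorem of Molnár et al. [24]. Our search for informative statistics combines the closure of a test set [2, 5] with barycentric spanners [4], which were used for sequence models in [22]. We use adjoint algebras as in [11], and split them with a random element as in [15]. Product formulas like our (3) appear in latent structure learning [19].

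Section 2 collects definitions, and Section 3 presents the algorithm. Section 4 states its guarantees. Section 5 gives two examples, including the result for grids, and Section 6 concludes. The remaining proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$. All matrices are complex. The transpose, conjugate transpose, pseudo-inverse and range of $A$ are $A^{\mathsf T}$, $A^*$, $A^\dagger$ and $\mathcal R(A)$. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\mathcal T\|_p$ is the entrywise $\ell_p$ norm. Standard basis vectors are $\mathbf e_i$. We assume $n_v\le n$ with $n\ge2$, and $r_e\ge2$. For a non-edge we put $r_{uv}=1$. We count arithmetic operations, and charge $n^{O(1)}$ for the SVD or the eigenvalues of a matrix of order $n^{O(1)}$.

## 2 Preliminary

**Canonical Angles.** For two subspaces of equal dimension with orthogonal projectors $\Pi$ and $\Pi'$, the sine of the largest canonical angle is $\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|$. We call it their *distance*.

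**Injectivity.** We regard $A_v$ as an $n_v\times d_v$ matrix, where $d_v=\prod_{e\in\partial v}r_e$. The network is *injective* if every $A_v$ has full column rank [27]. For an $r_e\times r_e$ matrix $Y$, let $[Y]_e$ denote the matrix that applies $Y$ to the index $h_e$ and leaves the other bond indices alone.

**Gauge.** Replace every $A_v$ by
$$\widetilde A_v=c_vA_v\bigotimes_{e\in\partial v}g^{v,e},$$
where $c_v\ne0$ and $g^{u,e}(g^{v,e})^{\mathsf T}$ is a nonzero multiple of $I$ for each edge $e=uv$. This multiplies $\mathcal T$ by a nonzero scalar, and we call the two networks *equivalent*.

A network with the true graph and bond dimensions is *$\varepsilon$-accurate* if its tensor $\widehat{\mathcal T}$ satisfies, for some scalar $c$,
$$\|c\widehat{\mathcal T}-\mathcal T\|_p\le\varepsilon\|\mathcal T\|_p\qquad\text{for all }p\in[1,\infty].$$
The scalar plays the role of a partition function and is not computed. In model (S), the distribution proportional to $|\widehat{\mathcal T}|$ is then within total variation distance $\varepsilon$ of $\mathcal T$.

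**Local Spaces.** For $P\subseteq V$, let $\partial P$ be the set of edges leaving $P$, and let $d_P=\prod_{e\in\partial P}r_e$. Contracting the nodes of $P$ gives a matrix $A_P$ with rows $x_P$ and columns $h_{\partial P}$. Contracting the other nodes gives a matrix $\Gamma_P$, and the unfolding of $\mathcal T$ along $P$ is $A_P\Gamma_P$. The *local space* of $P$ is $\mathcal W_P=\mathcal R(A_P)$.

For $P=\{u,v\}$, order the bond indices so that the common one comes first. Then
$$
\mathcal W_{uv}=\{A_u(I_{r_{uv}}\otimes Z)A_v^{\mathsf T}: Z\text{ arbitrary}\}.\tag{2}
$$
The map $Z\mapsto I\otimes Z$ is a multiple of an isometry. So if $A_u$ and $A_v$ are injective with condition numbers at most $\kappa$, then $A_P$ is injective with condition number at most $\kappa^2$. In partic,
$$
r_{uv}^2=\frac{\dim\mathcal W_u\cdot\dim\mathcal W_v}{\dim\mathcal W_{uv}}.\tag{3}
$$

**Tests.** A *test* $\tau$ assigns values to some of the modes. In model (S), let $\mathcal T[\tau]$ be the probability that a sample agrees with $\tau$. In model (E), let it be the entry obtained by completing $\tau$ with $x^0$.

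In both cases $\mathcal T[\tau]$ is the contraction of $\mathcal T$ with one vector of norm at most $\sqrt n$ per mode. Moreover $|\mathcal T[\emptyset]|\ge1$ and $|\mathcal T[\tau]|\le\Lambda$, where $\Lambda=1$ in model (S). If $\tau$ assigns no mode of $P$, we put
$$t_\tau=(\mathcal T[x_P,\tau])_{x_P}=A_P\beta_\tau,$$
where $\beta_\tau$ is the corresponding contraction of $\Gamma_P$. A *modification* of $\tau$ assigns or reassigns one mode outside $P$.

## 3 Algorithm

Section 3.1 explains the steps, and Section 3.2 lists them.

### 3.1 From Local Spaces to Node Tensors

The marginal of $\mathcal T$ on two modes depends on the whole network. The space $\mathcal W_{uv}$ depends only on $A_u$ and $A_v$. We therefore estimate local spaces and then work with them alone.

**Finding the local spaces.** Fix $P$ with $1\le|P|\le2$. In models (S) and (E), we maintain an invertible matrix $M$ of order $\prod_{v\in P}n_v$, some of whose columns are labeled by tests. Initially $M=\theta I$ for a small $\theta$, and there are no labels.

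The *candidates* are the empty test and all modifications of the current labels. Suppose that the estimate $\hat t_\tau$ of a candidate satisfies $|(M^{-1}\hat t_\tau)_i|>2$. We then replace column $i$ by $\hat t_\tau$ and label it $\tau$. This *exchange procedure* continues until no such candidate exists.

In model (Q), we instead estimate the reduced state
$$\rho_P=A_P\Gamma_P\Gamma_P^*A_P^*/\|\mathcal T\|_2^2.$$
In each model, (3) then gives the graph and the bond dimensions.

**Finding the algebra of an edge.** Let $U_v$ be an orthonormal basis of $\mathcal W_v$, and write $A_v=U_vB_v$. This puts the network in the form of a core with a Tucker wrapper [8], and every $B_v$ is square and invertible.

Fix an edge $e=uv$ and let $r=r_e$. The map $Q\mapsto U_u^*Q\overline{U_v}$ takes an orthonormal basis of $\mathcal W_{uv}$ to an orthonormal basis $Q_1,Q_2,\dots$ of $\{B_u(I_r\otimes Z)B_v^{\mathsf T}\}$. Consider the linear map
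$$
\Phi:\ \operatorname{diag}(X,X')\mapsto(XQ_j-Q_jX')_j.\tag{4}
$$
Its null space, computed in Appendix B, is $\mathfrak A=\{J(Y):Y\in\mathbb C^{r\times r}\}$, where
$$
J(Y)=\operatorname{diag}\big(B_u[Y]_eB_u^{-1},\ B_v^{-\mathsf T}[Y]_eB_v^{\mathsf T}\big).\tag{5}
$$
Note that $J(YY')=J(Y)J(Y')$ and $J(I)=I$.

**Choosing a basis on an edge.** Take a random element of $\mathfrak A$ and subtract one of its eigenvalues. With probability one, this gives $F=J(Y_0)$ with $Y_0$ of rank $r-1$. Let $\xi,\zeta$ be unit vectors with $Y_0\xi=0$ and $\zeta^{\mathsf T}Y_0=0$. Then
$$
\{H\in\mathfrak A:HF=0\}=\{J(a\zeta^{\mathsf T}):a\in\mathbb C^r\},\qquad
\{H\in\mathfrak A:FH=0\}=\{J(\xi b^{\mathsf T}):b\in\mathbb C^r\}.\tag{6}
$$
Take orthonormal bases $L_i=J(a_i\zeta^{\mathsf T})$ and $R_j=J(\xi b_j^{\mathsf T})$ of these spaces. Put $\mathbf a=[a_1,\dots,a_r]$ and $\mathbf b=[b_1,\dots,b_r]$.

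We have $R_jL_i=(b_j^{\mathsf T}a_i)J(\xi\zeta^{\mathsf T})$. Pick a position where $J(\xi\zeta^{\mathsf T})$ has an entry $\mu\ne0$, and let $S_{ji}$ be the entry of $R_jL_i$ at that position. Then $S=\mu\mathbf b^{\mathsf T}\mathbf a$, and
$$
R'_j=\sum_l(S^{-1})_{jl}R_l=J(\xi b_j'^{\mathsf T}),\qquad\text{where }\ \mathbf a\,\mathbf b'^{\mathsf T}=\mu^{-1}I.\tag{7}
$$
Let $O_i^{u,e}$ be the first diagonal block of $L_i$, and let $O_i^{v,e}$ be the transpose of the second diagonal block of $R_i'$. For $w\in\{u,v\}$ we obtain
$$
O_i^{w,e}=B_w\big[g_i^{w,e}(z^{w,e})^{\mathsf T}\big]_eB_w^{-1}.\tag{8}
$$
Here $g_i^{w,e}$ is column $i$ of $g^{w,e}$, with $(g^{u,e},z^{u,e})=(\mathbf a,\zeta)$ and $(g^{v,e},z^{v,e})=(\mathbf b',\xi)$. By (7), these matrices form a valid gauge on $e$.

**Assembling the node tensors.** For a vector $y$, form the matrix whose column with index $(i_e)_{e\in\partial v}$ is $\big(\prod_eO^{v,e}_{i_e}\big)y$. By (8), this matrix equals
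$$
c_v(y)\,B_v\bigotimes_eg^{v,e},\qquad\text{where }\ c_v(y)=\Big(\bigotimes_ez^{v,e}\Big)^{\mathsf T}B_v^{-1}y.\tag{9}
$$
If $c_v(y)\neq0$, multiplying by $U_v$ gives the node tensor of an equivalent network. The gauge is chosen once per edge, so no consistency condition arises around a loop.

### 3.2 Algorithm Details

Let $\Delta\ge1$ bound the degree, and let $\kappa$ bound the condition numbers of the $A_v$. Put
$$\theta=(4\kappa n^3)^{-2\Delta-2},\qquad\theta'=\kappa^{-4\Delta-4}n^{-2}.$$
The *$j$-dimensional null space* of an estimated map means the span of its $j$ trailing right singular vectors.

> **Algorithm 1.** Learning an injective tensor network
>
> **Input:** observations of $\mathcal T$, bounds $\Delta$ and $\kappa$, an accuracy $\eta$.
> **Output:** a graph, bond dimensions, and node tensors $\widehat A_v$.
>
> 1. For each $P$ with $1\le|P|\le2$, run the exchange procedure with all $\mathcal T[\cdot]$ estimated to within $\theta/n$. Let $d_P$ be the number of singular values above $2n\theta$ of the matrix of labeled columns.
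> 2. Obtain $E$ and the $r_e$ from (3).
> 3. For each node and each edge $P$, estimate the entries of the labeled columns again, to within $\theta\eta$. Let $\widehat{\mathcal W}_P$ be the span of the $d_P$ leading left singular vectors.
> 4. Choose an orthonormal basis $\widehat U_v$ of each $\widehat{\mathcal W}_v$. For each edge $e=uv$, with $r=r_e$ and $q=(d_u+d_v)/r$, perform Lines 5–8.
> 5. Let $\widehat\Pi$ be the projector onto the $r^2$-dimensional null space of the estimate of (4).
> 6. Draw a block diagonal standard complex Gaussian matrix $\Omega$. Put $\widehat F=\widehat\Pi\Omega-\lambda I$, where $\lambda$ is an eigenvalue of $\widehat\Pi\Omega$. Repeat until $\|\Omega\|_F\le3n$ and $\sigma_{(r-1)q}(\widehat F)\ge(n\kappa)^{-6}/200$.
> 7. Let $\widehat L_i$ and $\widehat R_j$ be orthonormal bases of the $r$-dimensional null spaces of $H\mapsto(H\widehat F,H-\widehat\Pi H)$ and $H\mapsto(\widehat FH,H-\widehat\Pi H)$.
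> 8. Compute the $\widehat O^{w,e}_i$ as in (7)–(8), using the position of the entry of largest modulus among all $\widehat R_j\widehat L_i$.
> 9. For each $v$, form the matrix in (9) from the $\widehat O^{v,e}_i$, using the standard basis vector $y$ that maximizes its Frobenius norm. Multiply it by $\widehat U_v$ to get $\widehat A_v$.

**Lines 1 and 3.** In model (Q), estimate $\rho_P$ to within $\theta'/3$ in spectral norm, and count its singular values above $\theta'/2$. In Line 3, estimate it to within $\theta'\eta/2$.

**Lines 5 to 7.** The maps act on block diagonal matrices with blocks of orders $d_u$ and $d_v$, equipped with the Frobenius inner product.

## 4 Error Analysis

We make the following assumptions.

**A1** Every node has degree at most $\Delta$.

**A2** In some gauge, every $A_v$ has full column rank and condition number at most $\kappa$.

Three comments are in order.

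**(a)** A2 is a full rank condition of the kind used in spectral learning [18, 25]. It requires $n_v\ge d_v$. Example 2 removes this requirement on grids.

**(b)** A2 concerns one node at a time and does not make the network easy to contract. Computing local expectations remains hard for injective PEPS with constant $\kappa$ [17].

**(c)** The algorithm needs only upper bounds on $\Delta$ and $\kappa$. Nothing is assumed about girth or treewidth.

### 4.1 Exact Observation Case

Without noise, neither $\Delta$ nor $\kappa$ matters.

**Proposition 4.1.** *Suppose that the network is injective, $\mathcal T[\emptyset]\ne0$, and the values $\mathcal T[\tau]$ are available exactly. Then $O(N^3n^5)$ values and $n^{O(1)}N^3$ operations give an equivalent network with probability one.*

*Proof.* Fix $P$ with $1\le|P|\le2$, and start a list with the empty test. Add a modification of a listed test whenever its vector $t_\tau$ lies outside the span of the listed vectors. The list has at most $n^2$ members. Each has at most $Nn$ modifications, and each modification costs at most $n^2$ values.

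Since $A_P$ is injective, the span of the listed $\beta_\tau$ finally contains $\beta_{\tau'}$ for every modification $\tau'$ of a listed test. By Lemma A.2, this nonzero span is invariant under every $[Y]_e$ with $e\in\partial P$. These matrices generate the full matrix algebra, so the span is $\mathbb C^{d_P}$.

Hence the listed $t_\tau$ span $\mathcal W_P$, and (3)–(9) give an equivalent network. ∎

### 4.2 Noisy Observation Case

The next two lemmas show that the local spaces remain visible under noise, with a margin independent of $N$.

**Lemma 4.2.** *Assume A1–A2, and let $1\le|P|\le2$. Suppose that each value $\mathcal T[\cdot]$ is estimated to within $\theta/n$. Then the exchange procedure stops after at most $\ell=n^2\log_2(2n\Lambda/\theta)$ exchanges. The matrix $[t_\tau]$ of the final labels has range $\mathcal W_P$, and its nonzero singular values are at least $5n^2\theta$.*

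**Lemma 4.3.** *Assume A1–A2, and let $1\le|P|\le2$. Then $\rho_P$ has range $\mathcal W_P$, and its nonzero eigenvalues are at least $\theta'$.*

The reconstruction is also stable. From now on, put $K=(n\kappa)^\Delta$.

**Lemma 4.4.** *There is an absolute constant $c_0$ with the following property. Assume A1–A2 and $\eta\le K^{-c_0}$. Suppose that the graph is correct, and that each $\widehat{\mathcal W}_P$ has the correct dimension and is within distance $\eta$ of $\mathcal W_P$. Then each trial in Line 6 is accepted with probability at least $1/2$. Whichever trials are accepted, there is an equivalent network $(\widetilde A_v)$ such that*
$$
\widehat A_v=(I+E_v)\widetilde A_v,\qquad\|E_v\|\le K^{c_0}\eta\qquad\text{for all }v.\tag{10}
$$

Equation (10) places every error on an outgoing edge. Such errors cannot be amplified by the interior of the network, however strong its correlations are. This leads to the main theorem.

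**Theorem 4.5.** *There is an absolute constant $c_1$ with the following property. Assume A1–A2, and let $0<\varepsilon,\delta<1/2$. With $\eta=K^{-c_0}\varepsilon/(2N\sqrt n)$, Algorithm 1 returns the true graph, the true bond dimensions and an $\varepsilon$-accurate network satisfying (10), with probability at least $1-\delta$.*

1. *In models (S) and (Q), it uses $K^{c_1}N^2\varepsilon^{-2}\log(N/\delta)$ samples or copies and $K^{c_1}N^3\varepsilon^{-2}\log(N/\delta)$ operations. The graph and the bond dimensions need only $K^{c_1}\log(N/\delta)$ samples or copies.*
2. *In model (E), if $\nu\le K^{-c_1}\varepsilon/N$, it uses $O(N^3n^7\log(K\Lambda))$ entries and $n^{O(1)}N^3\log(K\Lambda/\delta)$ operations.*

**Remark 1.** In model (S), the running time is linear in the size of the data, up to the factor $K^{O(1)}$. Product distributions already need $\Omega(N/\varepsilon^2)$ samples, so for fixed $K$ the sample bound is within a factor $O(N\log N)$ of optimal. Table 1 compares the scope of the theorem with earlier polynomial time results.

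*Table 1: Polynomial time guarantees for learning tensor networks and related models.*

| Method | Graph | Main assumption | Data |
|---|---|---|---|
| [18, 25] | path or tree | full rank | samples |
| [9, 13, 14] | path or tree | small bonds | copies |
| [12, 26] | one cycle | generic or full rank nodes | entries or evaluations |
| [1] | locally tree-like | decay of correlations | samples |
| [20] | known lattice | shallow unitary circuit | copies |
| Theorem 4.5 | any unknown graph of bounded degree | full rank nodes | (S), (E) or (Q) |
| Theorem 5.1 | known periodic grid | random perturbation | (S), (E) or (Q) |

## 5 Examples

**Example 1.** Put a hidden variable $h_e$ on each edge of an unknown graph, with joint law proportional to $\prod_v\psi_v(h_{\partial v})$, where $1\le\psi_v\le R$. Each node emits $x_v$ through an unknown channel $C_v(x_v\mid h_{\partial v})$ of full column rank and condition number at most $\kappa_0$. On a path this is a hidden Markov model.

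On any graph, the law of $x$ is proportional to (1) with $A_v=C_v\operatorname{diag}(\psi_v)$. So A2 holds with $\kappa=R\kappa_0$. For bounded degree, Theorem 4.5 learns the graph and the distribution in time polynomial in $N$, $n$, $R$, $\kappa_0$ and $1/\varepsilon$. There is no threshold on the interaction strength $R$. As with spectral methods for hidden Markov models, the learned tensors need not be nonnegative.

**Example 2.** On a grid with binary modes, no node is injective. The following theorem covers this case, with no assumption on the network before it is perturbed.

**Theorem 5.1.** *Fix $k\ge1$ and $n,r\ge2$, and put $L=2k\lceil\log_2r\rceil$. Let $\mathtt G$ be the known periodic grid $(\mathbb Z/m\mathbb Z)^k$ with $m\ge10L$, mode size $n$ and bond dimension $r$. Take arbitrary node tensors with entries of modulus at most one. Add to each entry an independent uniform variable on $[0,\alpha]$, where $0<\alpha\le1$. Let $\mathcal T$ be a nonzero multiple of the resulting tensor, and let $0<\varepsilon,\delta<1/2$.*

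*There is $c=c(k,n,r)$ such that, in each of the models (S), (E) and (Q), an $\varepsilon$-accurate network of bond dimension $r$ can be computed with $(N/(\alpha\varepsilon\delta))^c$ observations and operations. The success probability, including the perturbation, is at least $1-\delta$. In model (E), we assume $\nu\le(\alpha\varepsilon\delta/N)^c$, and the cost has an extra factor $\log(2\Lambda)$.*

The proof is in Appendix C. It learns the network of blocks by Theorem 4.5, and then extracts the individual node tensors.

## 6 Conclusion

We have shown that loops do not prevent efficient learning of tensor networks. For an injective network, the local spaces of nodes and pairs determine the graph and the node tensors. They can be estimated from samples, entries or copies, and the errors accumulate only linearly in $N$. On grids, a small random perturbation can replace injectivity.

Three questions remain open. Can the sample size be made nearly linear in $N$? Can the factor $(n\kappa)^{O(\Delta)}$ be reduced? Can perturbed networks with small modes be learned when the graph is unknown?

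# Appendix

## A Preliminary Lemmas

The first lemma is a standard perturbation bound.

**Lemma A.1.** *Let $M$ have rank $j$, with $\sigma_j(M)\ge\gamma$ and $\|\widehat M-M\|\le\eta$. Then the leading $j$-dimensional left singular spaces of $M$ and $\widehat M$ are within distance $2\eta/\gamma$. The same holds on the right, and for the orthogonal complements.*

*Moreover, if two subspaces are within distance $\eta'<1$, every orthonormal basis of one is within $2\eta'$, in spectral norm, of an orthonormal basis of the other.*

*Proof.* Let $\Pi$ and $\widehat\Pi$ be the two projectors. Then $\|(I-\widehat\Pi)M\|\le\sigma_{j+1}(\widehat M)+\eta\le2\eta$, and $\Pi=MM^\dagger$. This gives the first claim.

For the second, let $\widehat U$ be the given basis, and let $\Pi$ project onto the other subspace. Then $\|\widehat U-\Pi\widehat U\|\le\eta'$, and $\Pi\widehat U$ is within $\eta'$ of its polar factor. ∎

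The next lemma moves an operator from a bond to a mode, as in [24].

**Lemma A.2.** *Let $e\in\partial P$ have outer endpoint $w$, and let $A_w$ be injective with condition number at most $\kappa$. For each $Y$ there is a matrix $Y_w$, acting on mode $w$ alone, with*
$$[Y]_e\Gamma_P=\Gamma_PY_w,\qquad\|Y_w\|\le\kappa\|Y\|.$$
*Consequently, $[Y]_e\beta_\tau$ is a linear combination of the $\beta_{\tau'}$, over modifications $\tau'$ of $\tau$, whose coefficients have $\ell_1$ norm at most $\kappa n\|Y\|$.*

*Proof.* Contract each outer mode $w'$ of $\Gamma_P$ with a vector $f_{w'}$. The result depends on $f_w$ only through $A_w^{\mathsf T}f_w$. Applying $[Y]_e$ to the result is the same as applying it to $A_w^{\mathsf T}f_w$.

Since $A_w^{\mathsf T}$ is surjective, we have $[Y]_eA_w^{\mathsf T}=A_w^{\mathsf T}Y_w$ for $Y_w=(A_w^{\mathsf T})^\dagger[Y]_eA_w^{\mathsf T}$. This proves the first claim. For a test, $\|f_w\|\le\sqrt n$. Expanding $Y_wf_w$ in the standard basis proves the second. ∎

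**Lemma A.3.** *Let $Y$ be an $r\times r$ centered circular complex Gaussian matrix with covariance at least $s^2I$, where $r\ge2$. For fixed $\lambda$,*
$$\Pr[\sigma_{r-1}(Y-\lambda I)\le\gamma]\le r^3\gamma^4/s^4.$$

*Proof.* Write $Y-\lambda I=Y'+s\Omega$, where $\Omega$ is standard Gaussian and independent of $Y'$, and condition on $Y'$. On the event in question, there is a unit vector $y$ with $y_r=0$ and $\|(Y-\lambda I)y\|\le\gamma$.

Some $j<r$ has $|y_j|\ge r^{-1/2}$. Column $j$ is then within $\gamma\sqrt r$ of the span of the other $r-2$ columns among the first $r-1$. That span has codimension at least two, so for each $j$ the probability is at most $(\gamma^2r/s^2)^2$. Now sum over $j$. ∎

**Lemma A.4.** *Let $f$ be a nonzero polynomial with integer coefficients and degree at most $D$. Let $a$ be a complex vector, and let $\omega$ have independent uniform entries on $[0,1]$. For $0<\alpha,t\le1$,*
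$$\Pr\big[|f(a+\alpha\omega)|<(\alpha t)^D\big]\le2Dt.$$

*Proof.* Translation preserves the lexicographically leading monomial. As a polynomial in $\omega$, the function $f(a+\alpha\omega)$ therefore has a leading term $c\prod_i\omega_i^{b_i}$ with $|c|\ge\alpha^D$.

Fix all variables but $\omega_1$. If the coefficient of $\omega_1^{b_1}$ is nonzero, the polynomial is this coefficient times $b_1$ monic linear factors. Each factor has modulus below $t$ with probability at most $2t$. Apply the same argument inductively to the coefficient. ∎

## B Proofs of the Main Results

**Proof of Lemma 4.2.** Each exchange at least doubles $|\det M|$. The matrix has at most $n^2$ columns, each of norm at most $2n\Lambda$. Hadamard's inequality thus bounds the number of exchanges by $\ell$.

Let $\mathcal L$ be the final set of labels, and let $s$ be the least singular value of $A_P$. For a unit vector $\varphi\in\mathbb C^{d_P}$, define
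$$\Psi(\varphi)=\theta+s\max_{\tau\in\mathcal L}|\varphi^{\mathsf T}\beta_\tau|,$$
where an empty maximum is zero.

At termination, the estimate of every candidate $\tau'$ is a combination of the columns of $M$, with coefficients of modulus at most 2. Each column is within $\theta$ of its $t_\tau$ if it is labeled, and within $\theta$ of zero otherwise. Hence
$$\Big\|t_{\tau'}-\sum_{\tau\in\mathcal L}\gamma_\tau t_\tau\Big\|\le(2n^2+1)\theta,\qquad\sum_\tau|\gamma_\tau|\le2n^2.$$
Since $t_\tau=A_P\beta_\tau$, every candidate satisfies
$$s|\varphi^{\mathsf T}\beta_{\tau'}|\le3n^2\Psi(\varphi).\tag{11}$$

Let $Y$ be unitary and $e\in\partial P$. Lemma A.2 and (11) give
$$\Psi([Y]_e^{\mathsf T}\varphi)\le\theta+3\kappa n^3\Psi(\varphi)\le4\kappa n^3\Psi(\varphi).$$
Apply this once for each of the at most $2\Delta$ edges of $\partial P$, and then apply (11) to the empty test. For every tensor product $\mathbf Y=\bigotimes_{e\in\partial P}Y_e$ of unitaries, we get
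$$s|\varphi^{\mathsf T}\mathbf Y\beta_\emptyset|\le3n^2(4\kappa n^3)^{2\Delta}\Psi(\varphi).\tag{12}$$

For independent Haar unitaries,
$$\mathbb E|\varphi^{\mathsf T}\mathbf Y\beta_\emptyset|^2=\|\beta_\emptyset\|^2/d_P\ge\|\beta_\emptyset\|^2/n^2.$$
Also, $|\mathcal T[\emptyset]|\ge1$ implies $\|t_\emptyset\|\ge1/n$, so $s\|\beta_\emptyset\|\ge1/(n\kappa^2)$. Thus the left side of (12) is at least $1/(n^2\kappa^2)$ for some $\mathbf Y$. By the definition of $\theta$, this gives $\Psi(\varphi)\ge16n^2\theta/3$.

It follows that $s\max_\tau|\varphi^{\mathsf T}\beta_\tau|\ge5n^2\theta$ for every unit $\varphi$. So $[\beta_\tau]$ has full row rank and least singular value at least $5n^2\theta/s$. Multiplying by $A_P$ completes the proof. ∎

**Proof of Lemma 4.3.** Put $\Sigma=\Gamma_P\Gamma_P^*$, which is nonzero by injectivity. For unitary $Y$, Lemma A.2 gives $[Y]_e\Sigma[Y]_e^*\preceq\kappa^2\Sigma$. Apply this to every edge of $\partial P$ and average over independent Haar unitaries. We obtain
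$$(\operatorname{tr}\Sigma/d_P)\,I\preceq\kappa^{4\Delta}\Sigma.$$
Finally, $\|\mathcal T\|_2^2\le\|A_P\|^2\operatorname{tr}\Sigma$, $d_P\le n^2$, and $A_P$ has condition number at most $\kappa^2$. The claim follows. ∎

**Proof of Lemma 4.4.** Rescaling the $A_v$ does not change the local spaces, so assume that their singular values lie in $[1,\kappa]$.

Call a quantity *moderate* if it is at most $(n\kappa)^{O(1)}$. Write $X\approx X'$ if $\|X-X'\|_F\le K^{O(1)}\eta$. All implied constants are absolute, and $c_0$ is chosen after them. Lemma A.1 provides exact orthonormal bases with $\widehat U_v\approx U_v$ and $\widehat Q_j\approx Q_j$.

*Line 5.* Suppose that $\|\Phi(\operatorname{diag}(X,X'))\|_F=t$. Put $X_0=B_u^{-1}XB_u$ and $X_0'=B_v^{\mathsf T}X'B_v^{-\mathsf T}$. Write
$$X_0=\sum_{a,b}X_{ab}\otimes\mathbf e_a\mathbf e_b^{\mathsf T},\qquad X_0'=\sum_{a,b}X'_{ab}\otimes\mathbf e_a\mathbf e_b^{\mathsf T},$$
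with $r\times r$ blocks.

For $Z=\mathbf e_a\mathbf e_b^{\mathsf T}$, the matrix $B_u(I\otimes Z)B_v^{\mathsf T}$ is a combination of the $Q_j$ with moderate coefficients. Therefore
$$X_0(I\otimes Z)-(I\otimes Z)X_0'=\sum_cX_{ca}\otimes\mathbf e_c\mathbf e_b^{\mathsf T}-\sum_cX'_{bc}\otimes\mathbf e_a\mathbf e_c^{\mathsf T}$$
has norm at most a moderate multiple of $t$. The same bound holds for its blocks, which up to sign include $X_{ca}$ for $c\ne a$, $X'_{bc}$ for $c\ne b$, and $X_{aa}-X'_{bb}$.

So $\operatorname{diag}(X,X')$ is within a moderate multiple of $t$ of $J(X_{11})$. Conversely, $\Phi(J(Y))=0$ for every $Y$. Hence $\Phi$ has null space $\mathfrak A$, and $\|\Phi^\dagger\|$ is moderate. By Lemma A.1, $\widehat\Pi\approx\Pi$, where $\Pi$ projects onto $\mathfrak A$.

*Line 6.* The matrix $J(Y)$ is similar to $Y\otimes I_q$ through a matrix of condition number at most $\kappa^2$. Its singular values are therefore within a factor $\kappa^2$ of those of $Y$, each repeated $q\le n$ times.

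Write $\Pi\Omega=J(Y)$. Then $Y$ is Gaussian with covariance at least $I/(\kappa^4n)$. Put $\gamma=(n\kappa)^{-4}/100$. The disc $|\lambda|\le3n$ has a $\gamma$-net of at most $49n^2/\gamma^2$ points. Apply Lemma A.3 with $2\gamma$ at each point. It shows that $\sigma_{r-1}(Y-\lambda I)>\gamma$ throughout the disc, except with probability
$$\frac{49n^2}{\gamma^2}\cdot16n^5\kappa^8\gamma^4<0.04.$$
Markov's inequality gives $\Pr[\|\Omega\|_F>3n]\le2/9$. Outside these two events, $|\lambda|\le3n$, $\widehat F\approx J(Y-\lambda I)$, and $\sigma_{(r-1)q}(J(Y-\lambda I))\ge\gamma/\kappa^2$. The trial is then accepted.

Now consider any accepted trial. Since $\widehat F$ is singular and $\widehat F\approx J(Y-\lambda I)$, there is a singular matrix $Y_0\approx Y-\lambda I$. The acceptance test implies that $Y_0$ has rank $r-1$, and that $\|Y_0\|$ and $\|Y_0^\dagger\|$ are moderate. Put $F=J(Y_0)\approx\widehat F$.

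*Line 7.* Suppose that $HF$ and $H-\Pi H$ have norm at most $t$, and write $\Pi H=J(Y')$. Then $\|Y'Y_0\|$ is at most a moderate multiple of $t$. So is $\|Y'Y_0Y_0^\dagger\|$, and $Y'-Y'Y_0Y_0^\dagger$ has the form $a\zeta^{\mathsf T}$.

Thus the exact version of the first map in Line 7 has the null space given in (6), and its pseudo-inverse has moderate norm. The second map is treated symmetrically. Lemma A.1 gives exact orthonormal bases with $\widehat L_i\approx L_i$ and $\widehat R_j\approx R_j$. By orthonormality and the bounds on $J$, the matrices $\mathbf a$, $\mathbf b$ and their inverses have moderate norms.

*Line 8.* We have $\widehat R_j\widehat L_i\approx(b_j^{\mathsf T}a_i)J(\xi\zeta^{\mathsf T})$. At the chosen position, $|\mu|$ is therefore at least half the largest modulus of an entry of $J(\xi\zeta^{\mathsf T})$. So $\mu$, $S$ and their inverses have moderate norms.

It follows that $\widehat O_i^{w,e}\approx O_i^{w,e}$. The norms of $O_i^{w,e}$, $g^{w,e}$ and $(g^{w,e})^{-1}$ are moderate.

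*Line 9.* Each column involves a product of at most $\Delta$ matrices of moderate norm. Hence, for every standard basis vector $y$, the computed matrix is $\approx$ the matrix (9). Some such $y$ has $|c_v(y)|\ge1/(\kappa\sqrt n)$, so the chosen one has $|c_v(y)|\ge1/(2\kappa\sqrt n)$.

Put $\widetilde A_v=c_v(y)A_v\bigotimes_eg^{v,e}$. By (7), this network is equivalent to the true one. We have $\widehat A_v\approx\widetilde A_v$ and $\|\widetilde A_v^\dagger\|\le K^{O(1)}$. Since $\widetilde A_v$ has full column rank, (10) holds with $E_v=(\widehat A_v-\widetilde A_v)\widetilde A_v^\dagger$. ∎

**Proof of Theorem 4.5.** Suppose first that all estimates have the accuracy that Algorithm 1 requires.

In models (S) and (E), the error of the labeled columns in Line 1 has norm at most $n\theta$. By Lemma 4.2, the threshold $2n\theta$ gives the correct $d_P$, so (3) gives the correct graph and bond dimensions. In Line 3 the error has norm at most $n^2\theta\eta$, so Lemma A.1 gives distance at most $\eta$. In model (Q), Lemma 4.3 gives the same conclusions.

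Allow $\lceil\log_2(2N^2/\delta)\rceil$ trials per edge. With probability at least $1-\delta/2$, Lemma 4.4 then gives (10) with $\|E_v\|\le\varepsilon/(2N\sqrt n)$. For some scalar $c$,
$$c\widehat{\mathcal T}=\Big(\bigotimes_v(I+E_v)\Big)\mathcal T.$$
Acting on one mode, $E_v$ has $\ell_p$ operator norm at most $\sqrt n\|E_v\|$. Therefore
$$\|c\widehat{\mathcal T}-\mathcal T\|_p\le\Big(\big(1+\tfrac{\varepsilon}{2N}\big)^N-1\Big)\|\mathcal T\|_p\le\varepsilon\|\mathcal T\|_p.$$

It remains to provide the estimates, with failure probability at most $\delta/2$. In models (S) and (E), one pass over the candidates uses $O(Nn^5)$ values. Line 1 thus uses $O(N^3n^5\ell)$ values. Line 3 uses $O(N\Delta n^4)$ values. Since $1/\theta=K^{O(1)}$, this proves the claim for model (E).

In model (S), every value used in Line 1 is the probability of an assignment to at most $\ell+3$ modes. There are at most $(Nn+1)^{\ell+3}$ such assignments. By Hoeffding's inequality, $K^{O(1)}\log(N/\delta)$ samples estimate all of them at once, so the adaptive choice of tests causes no difficulty. Line 3 uses $O((\theta\eta)^{-2}\log(KN/\delta))$ fresh samples. Each value costs $O(\ell)$ operations per sample, which gives the stated running time.

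In model (Q), measure on each mode an independently and uniformly chosen member of the Hermitian basis
$$\mathbf e_a\mathbf e_a^{\mathsf T},\qquad\mathbf e_a\mathbf e_b^{\mathsf T}+\mathbf e_b\mathbf e_a^{\mathsf T},\qquad\mathrm i(\mathbf e_a\mathbf e_b^{\mathsf T}-\mathbf e_b\mathbf e_a^{\mathsf T})\qquad(a<b).$$
Each copy gives an unbiased estimate, of modulus $O(n^4)$, of every entry of every $\rho_P$ with $|P|\le2$. Hoeffding's inequality gives the same bounds as in model (S). ∎

## C Proof of Theorem 5.1

In this section, implied constants may depend on $k$, $n$ and $r$. A quantity is *moderate* if it is at most $(N/(\alpha\delta))^{O(1)}$. The symbol $\approx$ means equality up to a moderate multiple of a parameter $\eta_0$, chosen at the end.

**Regions.** Call a set of nodes *thick* if it lies in a box of side at most $8L$, and every axis-parallel line that meets it does so in a single run of at least $L$ nodes. We use the following $O(N)$ thick sets.

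- The *cells* are obtained by cutting each axis into intervals with lengths between $L$ and $2L-1$.
- For a node $v$, $\mathsf B_v$ is the smallest box of cells containing all nodes within $\ell_\infty$ distance $2L+1$ of $v$.
- For a node $v$, $\mathsf C_v$ is a cube of side $L+1$ with corner $v$. We also use $\mathsf C_v\setminus\{v\}$.
- For an edge $e=uv$, $\mathsf C_e^u\ni u$ and $\mathsf C_e^v\ni v$ are disjoint cubes of side $L$ joined only by $e$. We also use their union. For the edge from the origin to $(1,0,\dots,0)$, take $[1-L,0]^k$ and $[1,L]\times[0,L-1]^{k-1}$.

If $P$ is one of these sets and lies in the interior of a box $\mathsf B=\mathsf B_v$, let $\Gamma_{\mathsf B,P}$ be the contraction of $\mathsf B\setminus P$. Its rows are indexed by $h_{\partial P}$, and its columns by $(x_{\mathsf B\setminus P},h_{\partial\mathsf B})$.

It is a familiar fact that large generic regions are injective [27]. We need a quantitative form.

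**Lemma C.1.** *With probability at least $1-\delta/2$, each of these $A_P$ has full column rank, each $\Gamma_{\mathsf B,P}$ has full row rank, and all their pseudo-inverses have moderate norm.*

*Proof.* For each matrix, we first exhibit one choice of node tensors that gives it full rank.

For $\Gamma_{\mathsf B,P}$, let every node pass each bond index unchanged along its own axis. Each edge of $\partial P$ is then wired to a different edge of $\partial\mathsf B$. So the matrix contains an identity submatrix of order $d_P$.

For $A_P$, use local coordinates, and call the node $(z_1,\dots,z_k)$ *active* in the direction $z_1+\dots+z_k\bmod k$. It passes the bond indices of all other directions unchanged. In its active direction it applies $I$ if $x=1$, a prescribed matrix if $x=2$, and zero otherwise.

Each line through $P$ has at least $2s$ nodes active in its direction, where $s=\lceil\log_2r\rceil$. Let $X$ be the cyclic shift on $\mathbb C^r$, and let $Z=\operatorname{diag}(1,\dots,r)$. Along the line, prescribe
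$$X,\ X^2,\ X^4,\ \dots,\ X^{2^{s-1}},\ Z,\ Z^2,\ Z^4,\ \dots,\ Z^{2^{s-1}},$$
followed by identities. The products along the line include all $X^aZ^b$ with $0\le a,b<r$, and these span $\mathbb C^{r\times r}$. Thus each line gives a matrix of full column rank $r^2$. Up to permutations, $A_P$ is the Kronecker product of these matrices.

Each matrix in the lemma therefore has a maximal minor that is a nonzero integer polynomial of bounded degree in the node entries. By Lemma A.4 and a union bound, all these minors are at least $(\alpha\delta/N)^{O(1)}$ in modulus, with probability at least $1-\delta/2$. The matrices have bounded sizes and norms, so their least singular values satisfy a bound of the same form. ∎

Assume from now on the conclusion of Lemma C.1.

**Local spaces.** The cells form an injective network of degree $2k$, with bounded mode size and moderate condition number. Apply Theorem 4.5 to it with accuracy $\eta_0$ and failure probability $\delta/4$. Contract the learned cells of a box $\mathsf B$. By (10), the range of the result is within distance $O(\eta_0)$ of $\mathcal W_{\mathsf B}$.

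An orthonormal basis of $\mathcal W_{\mathsf B}$ has the form $A_{\mathsf B}D$, where $\|D\|$ and $\|D^{-1}\|$ are moderate. Rearrange it into a matrix with rows indexed by $x_P$:
$$M_P=A_P\,\Gamma_{\mathsf B,P}(I\otimes D).\tag{13}$$
This is a full rank factorization. So $M_P$ has range $\mathcal W_P$ and known rank $d_P$, and $\|M_P^\dagger\|$ is moderate.

By Lemma A.1, we know $M_P$ and $\mathcal W_P$ up to $\approx$. Truncating the estimate to rank $d_P$ also gives $M_P^\dagger$ up to $\approx$, because matrices of equal rank satisfy [28]
$$\|\widehat M^\dagger-M^\dagger\|\le2\|\widehat M^\dagger\|\,\|M^\dagger\|\,\|\widehat M-M\|.$$

**One gauge per edge.** For each edge $e=uv$, treat $\mathsf C_e^u$ and $\mathsf C_e^v$ as two nodes and run Lines 4–8, with total failure probability $\delta/4$. The analysis of these lines uses only the injectivity of the two nodes and their three local spaces.

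It fixes a gauge $g^{u,e},g^{v,e}$. After undoing the orthonormal bases, it gives up to $\approx$ the operators
$$A_{\mathsf C_e^w}\big[g_i^{w,e}(z^{w,e})^{\mathsf T}\big]_eA_{\mathsf C_e^w}^\dagger,\qquad w\in\{u,v\}.\tag{14}$$
Let $\widetilde A_v=A_v\bigotimes_eg^{v,e}$ be the resulting equivalent network.

**Regions in this gauge.** Fix $v$. Let $P$ be $\mathsf C_v$ or $\mathsf C_v\setminus\{v\}$, and let $\mathsf B=\mathsf B_v$. Take $e\in\partial P$ with inner endpoint $w$. Then $\mathsf C_e^w\subseteq\mathsf B$.

Applying (14) to the basis of $\mathcal W_{\mathsf B}$ replaces $A_w$ by $A_w[g_i^{w,e}(z^{w,e})^{\mathsf T}]_e$. Let $M_P'$ be the modified basis, rearranged as in (13). Then
$$M_P'M_P^\dagger=A_P\big[g_i^{w,e}(z^{w,e})^{\mathsf T}\big]_eA_P^\dagger.$$
These are the operators (8) for $P$, regarded as one node. Line 9 therefore gives $\widehat A_P\approx c_P\widetilde A_P$, where $|c_P|$ and $1/|c_P|$ are moderate.

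**Single nodes.** The tensor $\widetilde A_{\mathsf C_v}$ is the contraction of $\widetilde A_{\mathsf C_v\setminus\{v\}}$ with $\widetilde A_v$. Apply $\widetilde A_{\mathsf C_v\setminus\{v\}}^\dagger$ to its modes in $\mathsf C_v\setminus\{v\}$. The result is $\widetilde A_v$, tensored with the identity on the boundary edges common to the two regions.

Perform this operation on the estimates, and fix both copies of the common indices to 1. We obtain $\widehat A_v\approx c_v\widetilde A_v$, where $|c_v|$ and $1/|c_v|$ are moderate.

**Global error.** On each cell $P$, the contraction of the $\widehat A_v$ is $\approx(\prod_{v\in P}c_v)\widetilde A_P$. The latter matrix has full column rank, and its pseudo-inverse has moderate norm. So the contraction equals $(I+E_P)(\prod_{v\in P}c_v)\widetilde A_P$, with $\|E_P\|$ at most a moderate multiple of $\eta_0$.

Choose $\eta_0$ to be $\varepsilon$ divided by a sufficiently large moderate quantity. The product bound in the proof of Theorem 4.5 then shows that the network $(\widehat A_v)$ is $\varepsilon$-accurate. The observations and operations are those of Theorem 4.5 for the cells, together with $O(N\log(N/\delta))$ operations on matrices of bounded size. ∎
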